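# On the Advantage over Time Division in Multipartite Entanglement Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a quantum switch with $k$ identical Poisson links and $B$ memories per link, which supplies GHZ states of several sizes by jointly measuring qubits from distinct links. Vardoyan, Nain, Guha and Towsley found policies for sizes two and three that beat time division multiplexing (TDM), by a margin that vanishes as $k$ grows. We determine how large the margin can be when all policies and all sizes are allowed.

Without decoherence, no policy beats TDM by more than a factor of two, whatever $k$, $B$ and the number of sizes. The constant cannot be lowered: sizes $2$ and $k$ give a factor of at least $2-1/B$ in the limit $k\to\infty$. For large $B$, still without decoherence, we find the best factor to within $O(B^{-1/2})$ and the capacity region for all sizes to within a factor $1+O(B^{-1/5})$, both uniformly in $k$.

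Finally, we consider storage cut-offs. With exponential cut-offs and bounded sizes, the advantage vanishes as $k$ grows. With short deterministic cut-offs, it approaches the number of sizes served.

## 1 Introduction

A quantum network must serve applications that need entangled states of different sizes. Key distribution between two users consumes Bell pairs, while conferencing and sensing consume Greenberger–Horne–Zeilinger (GHZ) states shared by many users. A switch at the center of a star creates all of these from the same link-level entanglement and the same memories. The simplest way to share these resources is time division multiplexing (TDM), which serves one size at a time. A designer would like to know how much capacity this gives up.

Vardoyan, Nain, Guha and Towsley [1] raised this question for bipartite and tripartite states. For $k$ links with one memory each, they computed the capacity region of a three-parameter class of policies. The best of these beats the TDM line of the class by the factor
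$$1+\frac{2(k-1)}{3k^2-4k+2},$$
which is $21/17$ at $k=3$ and tends to one. They observed a similar decline numerically with two memories per link. This leaves open what other policies, larger buffers and larger states can achieve. The obvious upper bound on the factor is the number of sizes served, which can be $k-1$.

We show that, with identical links and no decoherence, the supremum of the factor over all $k$, all buffer sizes $B$, all sets of sizes and all policies is exactly two. The reason is that the switch has two budgets, one for link-level entanglement and one for memory. The time needed to produce a state on its own is at most the sum of its charges against the two budgets. Bell pairs draw mainly on the first budget, and $k$-partite states draw mainly on the second when $\ln k\gg B$. A good policy can therefore produce both at nearly full speed. With the two memories per link considered in [1], the factor is already at least $3/2$ in the limit of many users.

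For large $B$ we obtain more precise results. The best factor is
$$2-\frac{B\,(1-k^{-1/B})}{\ln k}+O(B^{-1/2}),$$
and one explicit convex inequality describes the whole $(k-1)$-dimensional capacity region up to a factor $1+O(B^{-1/5})$. Both error terms are uniform in $k$. We also show that exponential and deterministic storage cut-offs lead to very different answers when lifetimes are short.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 proves the factor of two and its tightness. Section 5 treats large buffers, and Section 6 treats cut-offs. Section 7 concludes.

## 2 Background and Related Work

The closest work is [1], from which we take the model and the comparison with TDM. Switches serving a single size are analyzed in [2] for Bell pairs and in [3] for tripartite states. With infinite buffers, link rate $\mu$ and deterministic measurements, Nain et al. [4] show that the $n$-partite capacity is $k\mu/n$ for $n<k$. The case $n=k$ with one memory per link is studied in [5, 6]. Capacity regions of more general switches can be computed by convex analysis [7] or characterized through Markov decision processes [8]. We know of no earlier bound on the advantage over TDM that is independent of the number of sizes. Protocols that process and release some qubits before the others arrive, such as [9], lie outside the model of [1] and of this paper.

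A switch serving only $k$-partite states is a finite-buffer assembly-like queue, for which throughput bounds go back to [10, 11]. Throughput that decays like the inverse logarithm of the number of synchronized parties is also known from multicast [12]. Here we need upper bounds for arbitrary mixtures of sizes, together with lower bounds sharp enough to give an exact constant. The drift arguments and exponential Lyapunov functions that we use are standard tools; see [13], and see [4] for Lyapunov analysis of a switch.

Probabilistic and deterministic cut-offs are compared for repeater chains in [14]. Our deterministic cut-off example waits until a qubit is about to expire. The value of waiting when departure times are known was shown for matching markets by Akbarpour, Li and Oveis Gharan [15].

## 3 System Description and Assumptions

There are $k\ge3$ links. Each generates link-level entanglement according to an independent Poisson process of rate $\mu$, and we scale time so that $\mu=1$. We call a successful generation an *arrival*. The switch stores $q_i\le B$ qubits for link $i$, where $B\ge1$. Until Section 6, qubits do not decohere.

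An *$n$-measurement*, $2\le n\le k$, consumes one qubit from each of $n$ distinct links and yields one $n$-partite GHZ state (a Bell pair if $n=2$). Measurements are instantaneous and always succeed, and any group of users accepts a state. The switch may also discard qubits.

As in [1], a qubit arriving on a full link may be used at once. Thus $q_i$ may equal $B+1$ for an instant, during which a qubit of that link must be measured or discarded. Our upper bounds allow this option, and none of our policies needs it. A *policy* chooses measurements and discards using the entire past and independent randomness.

A nonnegative vector $(C_2,\dots,C_k)$ is *achievable* if, under some policy and for every $n$, the expected number of $n$-measurements in $[0,T]$ is at least $C_nT-o(T)$. The achievable vectors form the *capacity region*, which is convex because policies may be randomized. Let $C_n^*$ be the supremum of $C_n$ over this region.

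For a nonempty set $S$ of sizes, the boundary of the TDM region is $\sum_{n\in S}C_n/C_n^*=1$. We define the *advantage over TDM* as
$$\Gamma_S=\sup\Big\{\sum_{n\in S}\frac{C_n}{C_n^*}\;:\;(C_2,\dots,C_k)\text{ is achievable}\Big\}.$$
This is the least factor by which the TDM region must be enlarged to contain the capacity region for $S$. Clearly $1\le\Gamma_S\le|S|$. We write $\Gamma$ when $S=\{2,\dots,k\}$, so that $\Gamma_S\le\Gamma$.

Let $H_j$ be the $j$th harmonic number, with $H_0=0$, and put $L_n=H_{k-1}-H_{k-n}$. Comparison with an integral gives
$$L_n-1\le\ln\frac{k}{k-n+1}\le L_n. \tag{1}$$
We also use the functions
$$g(\theta)=\frac{1-e^{-\theta}}{\theta},\qquad h(\theta)=\frac1{g(\theta)}=\frac\theta2+\frac\theta2\coth\frac\theta2 .$$
The function $h$ is increasing and convex, $h(0)=1$, and $h(\theta)-\theta=\theta/(e^\theta-1)$ is decreasing. Hence $h$ is 1-Lipschitz, and $(h(\theta)-1)/\theta$ is increasing and at most one. Also $g(\theta)\ge1-\theta/2$.

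The *drift* of a function $V(q)$ is the sum, over the links, of the change in $V$ that an arrival on that link would cause. Since arrivals are Poisson, the expected change they cause during $[0,T]$ is the expected integral of the drift, under any policy. Since there are finitely many states, this change is offset by the switch's own actions up to $O(1)$.

## 4 System with Arbitrary Per-Link Buffer Size

In this section we show that $\Gamma\le2$ and that no smaller constant holds for all $k$ and $B$.

### 4.1 Description

We use two policies. The *greedy policy for size $n$* performs an $n$-measurement as soon as $n$ links are nonempty, and drops arrivals on full links.

The *split policy*, for $B\ge2$, runs the greedy policy for size $k$ in $B-1$ memories of each link. An arrival that this policy would drop goes to the link's remaining memory, which we call the spare. It is lost if that spare is occupied. Whenever two spares are occupied, the switch performs a 2-measurement on them.

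### 4.2 Numerical Results

The table evaluates the bounds of Claims 3 and 4 below for $B=2$.

| | $k=50$ | $k=100$ | $k=1000$ | $k\to\infty$ |
|---|---|---|---|---|
| Upper bound on $\Gamma_{\{2,3\}}$ | 1.016 | 1.008 | 1.001 | 1 |
| Lower bound on $\Gamma_{\{2,k\}}$ | 1.20 | 1.24 | 1.32 | 1.5 |

The first row extends the trend observed in [1] to all policies. The second shows that the trend depends on keeping the states small. Convergence in the second row is logarithmically slow, so factors near two require extremely many users.

### 4.3 Analysis

Let $q_{(1)}\le\dots\le q_{(k)}$ be the sorted buffer contents, and let $a_b$ be the number of links holding fewer than $b$ qubits. We use two facts.

**(A)** There are $a_b-a_{b-1}$ links holding $b-1$ qubits. An arrival on one of them raises $q_{(a_b)}$ by one and leaves the other sorted entries unchanged.

**(B)** If $c_1\ge\dots\ge c_k\ge0$, then $\sum_jc_jq_{(j)}$ is the minimum of $\sum_jc_jq_{\sigma(j)}$ over permutations $\sigma$. It is therefore monotone and superadditive in $q$. In particular, an $n$-measurement lowers it by at least $c_{k-n+1}+\dots+c_k$.

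We begin with the two budgets.

**Claim 1.** *Every achievable vector satisfies*
$$\sum_n\frac nk\,C_n\le1, \tag{2}$$
$$\sum_{n<k}L_nC_n+H_kC_k\le B. \tag{3}$$
*It also satisfies the following variant of (3):*
$$\sum_nL_nC_n\le1+B(1-k^{-1/B}). \tag{4}$$

*Proof.* Inequality (2) holds because qubits arrive at rate $k$.

Let $\Phi(q)=\sum_jq_{(j)}/j$. By (B), discards do not raise $\Phi$, and an $n$-measurement lowers it by at least $L_n+1/k$. By (A), the drift due to links that are not full is
$$\Lambda(q)=\sum_{b\le B:\ a_b>0}\Big(1-\frac{a_{b-1}}{a_b}\Big).$$

An arrival on a full link raises $\Phi$ by $1/k$. If that link takes part in no measurement at that instant, one of its qubits is discarded. The order of simultaneous removals is immaterial, so we put this discard first, and it cancels the increase. Otherwise we charge the increase to a measurement involving the link. Each $n$-measurement then still accounts for a decrease of at least $L_n$. Hence $\sum_nL_nC_n\le\max_q\Lambda(q)$.

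At most one term of $\Lambda$ has $a_{b-1}=0$. The others have the form $1-e^{-\delta_b}$, where $\delta_b\ge0$ and $\sum_b\delta_b\le\ln k$. By concavity they sum to at most $B(1-k^{-1/B})$, which proves (4).

For (3), we do not charge the increase to $k$-measurements, so each of these accounts for $L_k+1/k=H_k$. We add the uncharged increases to the drift instead. They occur only in states with no empty link, and contribute at most $k\cdot(1/k)=1$ there. In such states $a_1=0$, so $\Lambda\le B-1$. In all other states $\Lambda\le B$. The total is always at most $B$. ∎

For $k=3$ and $B=1$, inequality (3) reads $C_2/2+11C_3/6\le1$, which is the second bounding line of [1]. We next bound from below the rate of each size served alone.

**Claim 2.** *Let $G_n\le C_n^*$ be the rate of the greedy policy for size $n$. For $n<k$,*
$$\frac1{G_n}\le\frac nk\,h\Big(\frac1B\ln\frac k{k-n}\Big)\le\frac nk+\frac{L_n}B. \tag{5}$$
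*For every $\theta>0$, with $y=k/(e^{\theta B}-1)$,*
$$\frac1{G_k}\le h(\theta)+y\min\{1,\ h(\theta)-1\}. \tag{6}$$
*Moreover,*
$$\frac1{G_k}\le1+\frac{H_k}B. \tag{7}$$

*Proof.* For $\theta>0$, put $\eta=1-e^{-\theta}$, $s=e^{-\theta B}$ and $W=\sum_ie^{-\theta q_i}$. Let $m$ be the number of full links. Arrivals on these links change nothing, so $W$ has drift $-\eta(W-ms)$. We use repeatedly that, for concave differentiable $\varphi$, the drift of $\varphi(Z)$ is at most $\varphi'(Z)$ times the drift of $Z$.

*Proof of (5).* Choose $\theta$ so that $s=(k-n)/k$, and let $Z=W-(k-n)$. At most $n$ links are ever nonempty, so $Z>0$. At a measurement exactly $n$ links are nonempty, and $Z$ is the sum of their terms. The measurement therefore multiplies $Z$ by $e^\theta$.

The drift of $Z$ is $-\eta(Z+(k-m)s)$, and
$$Z\le(k-m)+ms-ks=(k-m)(1-s).$$
Thus the drift of $Z$ is at most $-\eta Z/(1-s)=-\eta Zk/n$. So $\ln Z$ has drift at most $-\eta k/n$ and rises by $\theta$ at each measurement. This gives $\theta G_n\ge\eta k/n$, which is the first inequality in (5).

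For the second, let $r=k-n\ge1$ and $\lambda=\ln(k/r)$. The trapezoid rule gives
$$\lambda\le L_n+\frac1{2r}+\frac1{2k}\le L_n+\frac nk, \tag{8}$$
where the last step is equivalent to $(2r-1)(n-1)\ge1$. Since $(n/k)h(\lambda)=\lambda$, convexity yields
$$\frac nk\,h(\lambda/B)\le\frac nk\Big(1+\frac{h(\lambda)-1}B\Big)=\frac nk+\frac{\lambda-n/k}B\le\frac nk+\frac{L_n}B.$$

*Proof of (6).* Now $n=k$ and $y=ks/(1-s)$. A measurement multiplies $W$ by $e^\theta$. Between events some link is empty, so $W\ge1+(k-1)s$. The drift of $\ln W$ is therefore at most
$$-\eta\Big(1-\frac mk\cdot\frac y{1+y}\Big).$$
By conservation of qubits, the long-run mean of $m/k$ is $1-G_k$. Hence $\theta G_k\ge\eta(1+yG_k)/(1+y)$, which rearranges to $1/G_k\le h(\theta)+y(h(\theta)-1)$.

For the other bound in (6), let $Z=(W-ks)/(1-s)$. Its drift is at most $-\eta Z$, and $Z\ge1$ between events. Define $\varphi(z)=\ln z$ for $z\ge1$ and $\varphi(z)=z-1$ for $z\le1$. This function is concave, so $\varphi(Z)$ has drift at most $-\eta$.

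If $Z$ equals $z$ just after a measurement, it equaled $e^{-\theta}z-\eta y$ just before. Since $\varphi'(u)=\min\{1,1/u\}$ for $u>0$, the measurement raises $\varphi(Z)$ by at most $\theta+\eta y$. Thus $(\theta+\eta y)G_k\ge\eta$, that is, $1/G_k\le h(\theta)+y$.

*Proof of (7).* Take $\theta=H_k/B$. The sequence $H_k-\ln(k+\frac12)$ decreases to Euler's constant $\gamma$, and $e^\gamma>1.78$. Hence
$$e^{H_k}-1\ge1.78k-0.11\ge1.725k,$$
so $y<0.58$. Note also that $h(1.6)<2.01$.

If $\theta\le1.6$, then (6) gives
$$1/G_k-1\le1.58\,(h(\theta)-1)\le1.58\cdot\frac{1.01}{1.6}\,\theta<\theta.$$
If $\theta\ge1.6$, then $h(\theta)-\theta<0.41$, and (6) gives $1/G_k<\theta+0.99$. In both cases $1/G_k\le1+\theta$. ∎

**Claim 3.** *Without decoherence, $\Gamma\le2$ for all $k$ and $B$. If every size in $S$ is at most $N<k$, then also*
$$\Gamma_S\le h\Big(\frac1B\ln\frac k{k-N}\Big).$$

*Proof.* By (5) and (7), any achievable vector satisfies
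$$\sum_n\frac{C_n}{C_n^*}\le\sum_n\frac nk\,C_n+\frac1B\Big(\sum_{n<k}L_nC_n+H_kC_k\Big).$$
By (2) and (3), each of the two terms on the right is at most one. The second statement follows from (2) and the first inequality in (5). ∎

**Claim 4.** *Without decoherence, if $B\ge2$ and $H_k\ge B$, then*
$$\Gamma_{\{2,k\}}\ge1-\frac1k+\frac{(B-1)(H_k-B)}{B\,(H_k+B-1)}.$$
*Consequently, $\liminf_{k\to\infty}\Gamma_{\{2,k\}}\ge2-1/B$ for each $B$, and $\sup_{k,B}\Gamma=2$.*

*Proof.* Let $C_2$ and $C_k$ be the rates of the split policy, for any $B\ge2$. Between events at most one spare is occupied, so qubits are lost at rate at most one. Thus $2C_2+kC_k\ge k-1$. Since $C_2^*\le k/2$,
$$\Gamma_{\{2,k\}}\ge1-\frac1k-C_k+\frac{C_k}{C_k^*}. \tag{9}$$
By (3), $1/C_k^*\ge H_k/B$. By (7) with buffer size $B-1$, we have $C_k\ge(B-1)/(H_k+B-1)$. Substituting proves the bound when $H_k\ge B$.

Letting $k\to\infty$ gives the limit for $B\ge2$, and the case $B=1$ is trivial. Letting $B\to\infty$ and using Claim 3 gives the supremum. ∎

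## 5 System with Large Per-Link Buffer Size

We now let $B$ grow, while $k$ may depend on $B$ in any way. We still assume that there is no decoherence. All implied constants in this section are absolute.

### 5.1 Description

We describe a rate vector by the fractions $x_n=nC_n/k$ of link-level entanglement spent on each size, and put $X_n=x_n+\dots+x_k$. Define $f$ on $(0,1)$ by $f(g(\theta))=1/\theta$, with $f(0)=0$ and $f=\infty$ on $[1,\infty)$. We will show that the capacity region is approximately $\{x\ge0:F(x)\le B\}$, where
$$F(x)=\sum_{n=2}^k\frac{f(X_n)}{k-n+1}.$$

Informally, $F(x)$ is the buffer size that $x$ requires. A range of $b$ buffer levels that is drained at a steady rate $g(\theta)$ is exhausted with probability about $e^{-\theta b}$. An $n$-measurement needs the fraction of unavailable links to be about $e^{-L_n}$ or less. Reserving the lower levels for the larger states, and adding up the levels required, gives $F$.

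Differentiation gives
$$f'(g(\theta))=\frac1{1-(1+\theta)e^{-\theta}},\qquad f'(0)=1. \tag{10}$$
Thus $f$ is increasing and convex, and $F(\lambda x)\le\lambda F(x)$ for $0<\lambda\le1$. With $X(\ell)=\sum_{n:L_n>\ell}x_n$ and $X_{k+1}=0$, we have, for $X_2<1$,
$$F(x)=\int_0^\infty f(X(\ell))\,d\ell=\sum_nL_n\big(f(X_n)-f(X_{n+1})\big). \tag{11}$$

### 5.2 Analysis

We first determine the advantage over TDM.

**Claim 5.** *Let $\beta=(\ln k)/B$. Both $\Gamma$ and $\Gamma_{\{2,k\}}$ equal $2-g(\beta)+O(B^{-1/2})$.*

*Proof.* We may assume $B\ge2$. Put $\delta_B=(1+\ln(B+1))/B$ and $\kappa=(h(\beta)-1)/\beta\le1$. Taking $\theta=\ln(kB+1)/B$ in (6) gives $y=1/B$ and
$$1/G_k\le h(\beta)+\delta_B. \tag{12}$$

For the upper bound, we show that every $n$ satisfies
$$\frac1{C_n^*}\le(1+\delta_B)\frac nk+\frac{\kappa L_n}B.$$
For $n=k$, this follows from (12), because $h(\beta)=1+\kappa\beta$ and $L_k\ge\ln k$. For $n<k$, it follows from (5), (8) and the bound $h(\theta)\le1+\kappa\theta$ on $[0,\beta]$. Multiplying by $C_n$, summing, and using (2) and (4), we obtain
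$$\Gamma\le1+\delta_B+\frac1B+\kappa(1-e^{-\beta})\le2-g(\beta)+2\delta_B.$$

For the lower bound, suppose first that $\ln k\le\sqrt B$. Then $1-g(\beta)\le B^{-1/2}/2$, so $\Gamma_{\{2,k\}}\ge1$ suffices.

Otherwise $B(1-e^{-\beta})\ge\sqrt B/2$, and (4) gives $C_k^*\le g(\beta)(1+2B^{-1/2})$. By (12) with buffer size $B-1$, the split policy satisfies
$$\frac1{C_k}\le h(\beta)+\frac\beta{B-1}+\delta_{B-1}\le h(\beta)(1+2\delta_{B-1}).$$
Hence $C_k/C_k^*\ge1-O(B^{-1/2})$. Also $C_k\le g(\beta)+2B^{-1/2}$ and $1/k\le B^{-1/2}$. Substituting in (9) completes the proof. ∎

The next two claims bound the capacity region from outside and from inside.

**Claim 6.** *If $B\ge27$ and $x$ is achievable, then $F\big((1-3B^{-1/3})x\big)\le B$.*

*Proof.* Put $\varepsilon=B^{-1/3}$, $c=1+\ln(1/\varepsilon)$ and $Y(\ell)=(1-\varepsilon)X(\ell+c)$.

*A constraint for each $\ell$.* For a state $q$, mark the points $\ln(k/a_b)$ for those $b\le B$ with $a_b>0$. For $\ell>0$, let $z(\ell,q)=e^{-(p-\ell)}$, where $p$ is the first marked point at or after $\ell$. Put $z(\ell,q)=0$ if there is none.

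Fix $0<\ell\le\ln k$, and let $u=ke^{-\ell}$ and $j=\lfloor u\rfloor<k$. By (A), the sum $q_{(1)}+\dots+q_{(j)}$ has drift
$$\max\{a_b:0\le b\le B,\ a_b\le u\}=u\,z(\ell,q).$$
Arrivals on full links do not affect this sum, because $j<k$. By (B), an $n$-measurement lowers it by at least
$$(j-k+n)^+\ge\big(u-(k-n+1)\big)^+.$$
By (1), this is at least $(1-\varepsilon)u$ whenever $L_n>\ell+c$. Since $C_n\ge x_n$, a policy achieving $x$ satisfies
$$\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^Tz(\ell,q(t))\,dt\ge Y(\ell). \tag{13}$$
This also holds for $\ell>\ln k$, where $Y(\ell)=0$.

*A constraint for each state.* Let $\theta(\ell)=g^{-1}(Y(\ell))$, with $\theta=\infty$ where $Y=0$, and let $v(\ell)=f'(Y(\ell))$. Then $\theta$ is nondecreasing, while $v$ is nonincreasing and at least one.

Let $p_1<\dots<p_r$ be the distinct positive marked points, so that $r\le B$, and let $p_0=0$. By (10),
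$$\int_{p_{i-1}}^{p_i}v\,(z-e^{-\theta})\,d\ell\le v(p_{i-1})\int_0^\infty\big(e^{-t}-e^{-\theta(p_i)}\big)^+dt=\frac{v(p_{i-1})}{v(p_i)}.$$
The last ratio is at most $1+v(p_{i-1})-v(p_i)$. Beyond $p_r$ the integrand is nonpositive. Summing over $i$, every state satisfies
$$\int_0^\infty v(\ell)\big(z(\ell,q)-e^{-\theta(\ell)}\big)\,d\ell\le B+v(0).$$

*Combining the constraints.* Average the last inequality over time, and apply (13) and Fatou's lemma. By (10), $v\,(Y-e^{-\theta})=f(Y)$, so
$$\int_0^\infty f(Y(\ell))\,d\ell\le B+v(0).$$
By (2), $X(\ell)\le1$. Also $g(\theta)\le1-\varepsilon$ implies $\theta\ge2\varepsilon$. Therefore $f(1-\varepsilon)\le1/(2\varepsilon)$, and
$$v(0)\le\Big(\int_0^{2\varepsilon}te^{-t}dt\Big)^{-1}\le\frac{e^{2\varepsilon}}{2\varepsilon^2}\le\varepsilon^{-2}.$$
Using (11) and $c\le1/\varepsilon$, we conclude that
$$F((1-\varepsilon)x)\le\frac c{2\varepsilon}+B+\varepsilon^{-2}\le(1+2\varepsilon)B.$$
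The claim follows because $(1-\varepsilon)/(1+2\varepsilon)\ge1-3\varepsilon$. ∎

**Claim 7.** *If $B>13^5$, $x\ge0$ and $F(x)\le B$, then $(1-13B^{-1/5})x$ is achievable.*

*Proof.* Put $\varepsilon=(90/B)^{1/5}$, so that $5\varepsilon<13B^{-1/5}<1$. It suffices to achieve $(1-\varepsilon)^5x$. Note that $X_2<1$, because $F(x)$ is finite.

*Reduction to few sizes.* Partition $\{2,\dots,k\}$ greedily into consecutive blocks, each of which is a singleton or has $x$-mass at most $\varepsilon^2$. Any two adjacent blocks have total mass above $\varepsilon^2$, so there are at most $3\varepsilon^{-2}$ blocks.

Let $P$ be the polytope of vectors $x'\ge0$ that have the same values of $\sum x_n$ and $\sum L_nx_n$ as $x$ on every block. A vertex of $P$ has at most two nonzero entries per block, and hence at most $6\varepsilon^{-2}$ in total.

We show that $F((1-\varepsilon)x')\le F(x)$ for all $x'\in P$, by comparing the last expression in (11) block by block. The tail sums of $x$ and $x'$ agree at block boundaries. For a singleton, the comparison holds because $f$ is increasing and convex. For another block $\{a,\dots,b\}$, let $Q=\sum_{n=a}^bL_nx_n$. The block contributes at least $f'(X_{b+1})Q$ to $F(x)$, and at most $(1-\varepsilon)f'((1-\varepsilon)X_a)Q$ to $F((1-\varepsilon)x')$. There are two cases.

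- If $X_a\ge\varepsilon$, then $(1-\varepsilon)X_a\le X_a-\varepsilon^2\le X_{b+1}$, and the comparison follows.
- If $X_a<\varepsilon$, it suffices to show that $(1-\varepsilon)f'(\varepsilon)\le1$. Here $\theta=g^{-1}(\varepsilon)\ge2$, so $\theta+\theta^2\le e^\theta-1$. This says that $(1+\theta)e^{-\theta}\le\varepsilon$, and (10) gives the result.

The capacity region is convex and $x\in P$. It therefore suffices to achieve $(1-\varepsilon)^5x'$ for each vertex $x'$ of $P$.

*The policy.* Let $w=(1-\varepsilon)^2x'$, so that $F(w)\le(1-\varepsilon)B$. Let $n_1<\dots<n_M$ be the support of $w$, where $M\le6\varepsilon^{-2}$, and put $n_0=1$. Define
$$W_j=\sum_{i\ge j}w_{n_i},\qquad\theta_j=g^{-1}(W_j)\ge2\varepsilon,\qquad\Delta_j=L_{n_j}-L_{n_{j-1}},$$
$$b_j=2M+\big\lceil\Delta_j/\theta_j+2\varepsilon^{-2}\big\rceil,\qquad D_j=b_1+\dots+b_j,\qquad D_0=0.$$
By (11), $\sum_j\Delta_j/\theta_j=F(w)$. Hence $D_M\le(1-\varepsilon)B+90\varepsilon^{-4}=B$.

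The switch first waits until all buffers are full, and we count time from then. Put $\nu_j=\min\{k,\lfloor(1+\varepsilon)n_j\rfloor\}$. The switch issues class-$j$ *requests* periodically, at rate $r_j=(1-\varepsilon)kw_{n_j}/\nu_j$. The phases are chosen so that no two requests coincide.

Each class-$j$ request *invites* the next $\nu_j$ links in cyclic order, with a separate pointer for each class. An invited link gives up a qubit exactly when its number $d$ of empty memories is less than $D_j$. If at least $n_j$ links give up a qubit, the switch measures $n_j$ of these qubits. All other qubits given up are discarded. Each link's process $d(t)$ thus depends only on its own arrivals and a deterministic schedule.

In a closed interval of length $t$, a link receives at most
$$(r_jt+1)\nu_j/k+1\le(1-\varepsilon)w_{n_j}t+2$$
invitations of class $j$. It therefore receives at most $(1-\varepsilon)W_jt+2M$ invitations of class $j$ or higher.

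*Refusals are rare.* Let $P_j$ be the supremum of $\Pr\{d(t-)\ge D_j\}$ over links and times, with $P_0=1$. Suppose $d(t-)\ge D_j$, and let $s<t$ be the last time at which $d$ rose from $D_{j-1}$ to $D_{j-1}+1$. At time $s$ the link received an invitation of class at least $j$, say the $i$th most recent such invitation before $t$.

Throughout $(s,t)$ we have $d>D_{j-1}$. So every arrival in this interval lowers $d$, and every invitation of a class below $j$ is refused. It follows that $i\ge b_j$ and that there were at most $i-b_j$ arrivals in $(s,t)$.

For fixed $i$, the time $s$ is deterministic, and the arrivals in $(s,t)$ are independent of $d(s-)$. The count of invitations gives $W_j(t-s)\ge(1+\varepsilon)(i-2M)$. Since $1-e^{-\theta_j}=\theta_jW_j$, Chernoff's inequality bounds the probability of at most $i-b_j$ arrivals by
$$\exp\big(\theta_j(i-b_j)-\theta_jW_j(t-s)\big)\le\exp\big(-\theta_j(b_j-2M)-\varepsilon\theta_j(i-2M)\big).$$
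Summing over $i>2M$ yields
$$P_j\le P_{j-1}\,\frac{e^{-\theta_j(b_j-2M)}}{\varepsilon\theta_j}\le P_{j-1}\,\frac{e^{-\Delta_j-4/\varepsilon}}{2\varepsilon^2}\le P_{j-1}\,\frac{\varepsilon^2}2\,e^{-\Delta_j}.$$
Thus $P_j\le\frac12\varepsilon^2e^{-L_{n_j}}$.

*Requests rarely fail.* A class-$j$ request fails only if at least $\nu_j-n_j+1$ invited links refuse. By Markov's inequality, this has probability at most $P_j\nu_j/(\nu_j-n_j+1)$. If $\nu_j=k$, this is at most $\varepsilon^2/2$ by (1). Otherwise $\nu_j-n_j+1>\varepsilon n_j$, and it is at most $P_j(1+\varepsilon)/\varepsilon\le\varepsilon$.

The fraction of link-level entanglement spent on size $n_j$ is therefore at least
$$(1-\varepsilon)r_jn_j/k\ge(1-\varepsilon)^3w_{n_j}=(1-\varepsilon)^5x'_{n_j}.\qquad∎$$

We have not optimized the constants in Claims 6 and 7, whose value is asymptotic. The bounds of Section 4 are the relevant ones for small buffers.

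## 6 Decoherence and Storage Cut-Off Times

We now compare two models of finite qubit lifetime. In each, $C_n^*$ and $\Gamma_S$ are defined within that model. In the first, which is the model of [1], each stored qubit is lost independently and without warning at rate $\alpha$.

**Claim 8.** *With exponential cut-offs, if every size in $S$ is at most $N\le k$, then for all $\alpha$ and $B$,*
$$\Gamma_S\le\prod_{j=1}^{N-1}\frac k{k-j}.$$

*Proof.* Define $t_0=1/k$ and $t_j=(1+j\alpha t_{j-1})/k$. By induction, this sequence is nondecreasing. Let $V(j)=t_0+\dots+t_{j-1}$, and apply $V$ to the total number of stored qubits. We count an arrival on a full link as momentarily stored.

When $j$ qubits are stored, arrivals and losses together change $V$ at rate $kt_j-j\alpha t_{j-1}=1$. Discards do not raise $V$, and an $n$-measurement lowers it by at least $V(n)$. Hence $\sum_nV(n)C_n\le1$.

Now run the greedy policy for size $n$ with one memory per link. The mean time $t'_j$ to pass from $j$ to $j+1$ stored qubits satisfies $t'_0=1/k$ and $t'_j=(1+j\alpha t'_{j-1})/(k-j)$. By induction, $t'_j\le t_j\prod_{i=1}^jk/(k-i)$. Therefore
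$$\frac1{C_n^*}\le\sum_{j<n}t'_j\le V(n)\prod_{i=1}^{N-1}\frac k{k-i}$$
for $n\le N$. Multiplying by $C_n$ and summing proves the claim. ∎

In the second model, a qubit may be used up to and including a fixed age $t_c>0$.

**Claim 9.** *With a deterministic cut-off $t_c$, we have $|S|\,e^{-2kt_c}\le\Gamma_S\le|S|$ for all $k$, $B$ and $S$.*

*Proof.* Let $p=1-e^{-t_c}$. The oldest qubit in an $n$-measurement is followed, within time $t_c$, by arrivals on at least $n-1$ other links. A union bound gives
$$C_n^*\le k\binom{k-1}{n-1}p^{n-1}.$$

Consider the following policy. An arrival at an empty switch opens a window of length $t_c$, during which the switch keeps at most one qubit per link. When the window closes, the switch measures all stored qubits together if their number is in $S$, and discards them otherwise.

A cycle has mean length $1/k+t_c$. For $n\in S$, it yields an $n$-partite state with probability $\binom{k-1}{n-1}p^{n-1}e^{-(k-n)t_c}$. Hence
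$$\frac{C_n}{C_n^*}\ge\frac{e^{-kt_c}}{1+kt_c}\ge e^{-2kt_c}$$
for all $n\in S$ simultaneously. The upper bound is immediate. ∎

For example, take $S=\{2,3\}$ and a mean lifetime of $c/k$, with $c$ small. As $k\to\infty$, the advantage tends to one under exponential cut-offs, but stays at least $2e^{-2c}$ under deterministic ones. These lifetimes are much shorter than those for which [1] proposes the exponential approximation, so the example marks a limit on its range. Claim 9 also shows that the bound of two does not extend to deterministic cut-offs, since $\Gamma\to k-1$ as $t_c\to0$.

## 7 Conclusion

For a switch with identical Poisson links, per-link buffers and no decoherence, the supremum of the advantage over TDM is exactly two. Two sizes and a simple division of memory approach this factor, and no larger set of sizes exceeds it. For large buffers, the advantage is asymptotically a function of $(\ln k)/B$ alone, and one convex inequality describes the capacity region up to a vanishing relative error.

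We have not determined the limiting advantage for a fixed $B$, for which our bounds are $2-1/B$ and $2$. The advantage under exponential cut-offs also remains open when the sizes are comparable to $k$.
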